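# Exact Low Rank Matrix Recovery by Principal Component Pursuit When Most Columns Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a data matrix
$$D=[\,L+S,\ C\,],\tag{1}$$
where $L\in\mathbb R^{N\times m}$ has rank $r$, the matrix $S$ corrupts a constant fraction of its entries, and $C$ holds $K$ outlying columns. Rahmani and Atia introduced this model and set Principal Component Pursuit (PCP) aside because the subspace it returned was wrong. We ask whether the *inlier columns* that PCP returns are wrong. When the inlier subspace is random and the weight is suitably chosen, they are exact for every fixed $C$, whatever its rank, magnitude or structure, as long as $K/m$ is below $\sqrt{N/r}$ up to logarithmic factors. This order is sharp for $m\ge\sqrt{Nr}$: beyond it, a single outlier matrix defeats PCP at every weight. We also treat deterministic inliers, and show that for almost every $C$ a simple pruning step turns the output of PCP into the exact three-part decomposition.

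## I. Introduction

Robust Principal Component Analysis (PCA) seeks a low-dimensional subspace in data that contain gross errors. The errors may strike individual entries or entire columns, and each case has its own algorithms and theory.

Rahmani and Atia [1] studied data with both kinds of error. Their method tests each column with an $\ell_1$ regression, removes the outliers, and decomposes what remains. Their analysis covers one such regression and requires many rows that are free of corruption. Statistical methods for the combined problem are surveyed in [2]. We know of no earlier exact recovery theorem for (1) in which the outliers are a majority and the corruption rate is constant.

### A. Element-wise corruption

PCP [3], [4] is the convex program
$$\min_{M}\ \|M\|_*+\lambda\|D-M\|_1 .\tag{2}$$
When $K=0$, it recovers an incoherent $L$ from a constant fraction of randomly located errors [4]. The fraction can approach one if the errors have independent random signs [5], [6]. These results do not allow columns that are entirely replaced by arbitrary vectors.

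### B. Column-wise corruption

When $S=0$, Outlier Pursuit [7] tolerates a ratio $K/m$ of order $1/r$ for incoherent $L$. A constant ratio is possible under a further condition on the outliers [8]. Chen et al. [9] allow missing entries, at a smaller ratio. They mention, without pursuing it, an extension to three components.

Ratios of order $N/r$ are attainable for data in general position [10], [11], and list decoding handles an arbitrary majority of outliers [12], [13]. These methods need inliers that lie in or near the subspace. In (1), every inlier may be arbitrarily far from it.

The nearest precedents for our viewpoint come from graph clustering. There, convex programs can be exact on part of a graph despite small clusters [14] or outlying nodes [15].

### C. Notation

For a matrix $A$, the vectors $a_i$ and $a^j$ are its $i$-th row and $j$-th column. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise. The matrix $A_\Omega$ keeps the entries in $\Omega$ and is zero elsewhere. We put
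$$\ell=\log(3Nm),\qquad \bar r=r+\ell .$$
Constants hidden by $\lesssim$ depend only on the corruption rate $\rho$. The abbreviation *whp* means with probability $1-O((Nm)^{-5})$. The inliers are listed first in (1) for convenience, and no algorithm below knows their positions.

### D. What can be identified

**1. Restoring the inliers.** The first goal is an output whose inlier columns equal $L$. This makes sense for any $C$.

**2. Labeling the outliers.** The second goal needs an assumption, since $C$ could contain another corrupted low rank matrix. We reach it for generic $C$.

**3. Dependence between $C$ and $L$.** If $L$ is merely incoherent and $C$ may depend on it, the subspace can be unidentifiable at a ratio of order $1/r$ [9]. We allow the outliers any internal structure, but do not let them be aimed at the inlier subspace.

### E. Data models

Each inlier entry belongs to a set $\Omega$ independently with probability $\rho<1/2$, and $\Omega$ is independent of $(L,C)$. The matrix $S$ is supported on $\Omega$. Its values are arbitrary and may depend on $L$, $C$ and $\Omega$.

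**Data model 1 (random subspace).**

1. $L=\Gamma Q$, where $\Gamma\in\mathbb R^{N\times r}$ has independent $\mathcal N(0,1/N)$ entries.
2. $Q\in\mathbb R^{r\times m}$ is fixed and has rank $r$. Its right singular vectors $V\in\mathbb R^{m\times r}$ satisfy $\|V\|_\infty^2\le\mu/m$. Its singular values are arbitrary.
3. $C$ is any fixed matrix.

Conditioning covers the Gaussian $Q$ used in the experiments of [1], for which $\mu\lesssim\ell$ whp.

**Data model 2 (fixed subspace).**

1. $L$ is fixed, with compact singular value decomposition (SVD) $U\Lambda V^T$ and condition number $\kappa$.
2. $\|u_i\|^2\le\mu r/N$ and $\|v_j\|^2\le\mu r/m$ for all $i,j$.
3. The law of $C$ is invariant under changing the signs of its rows.

This model includes the uniformly distributed outliers of [1]. It also includes any fixed matrix whose rows are given random signs.

### F. Motivating scenarios

The evidence against PCP in [1, Fig. 1] is the error of the subspace extracted from its output. An output $[L,X]$ can have the wrong column space, because of $X$, while every inlier is perfectly restored. That experiment cannot distinguish this outcome from a real failure.

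The applications proposed in [1] also call for structured outliers. Unrelated photographs mixed into a face database resemble one another, and injected user profiles may be near copies. An outlier test based on linear independence is poorly suited to such data.

### G. Summary of contributions

- PCP restores all inliers exactly, for any fixed outliers, up to a ratio $K/m$ of nearly $\sqrt{N/r}$ (Theorem 1). The rank may be nearly linear in the dimensions, and the condition number plays no role. Theorem 2 is a version for deterministic $L$.
- One call to PCP, followed by pruning, yields the exact decomposition for generic outliers (Theorem 3).
- The order $\sqrt{N/r}$ cannot be improved by any choice of $\lambda$ when $m\ge\sqrt{Nr}$ (Theorem 4).

### H. Paper organization

Section II states the recovery guarantees. Section III gives the decomposition method, and Section IV locates the phase transition. The Appendix contains a more general recovery criterion and all proofs.

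## II. Restoring Sparsely Corrupted Inliers Among Outliers

We apply (2) to the whole matrix $D$, without normalizing or removing any column.

### A. Theoretical results

**Definition 1.** PCP *restores the inliers* if, for every $S$ supported on $\Omega$, every minimizer of (2) has the form $[L,X]$.

**Theorem 1.** *There is $c=c(\rho)>0$ such that, under Data model 1, PCP restores the inliers whp if*
$$\frac1c\sqrt{\frac{\mu\ell\,\bar r}{Nm}}\ \le\ \lambda\ \le\ c\min\left\{\frac1{\sqrt{N+m+K\ell}},\ \frac1K\sqrt{\frac m{\mu\ell}}\right\}.\tag{3}$$

**Remark 1.** For a small enough $c'=c'(\rho)$, the interval (3) is nonempty whenever
$$\mu\ell^2\bar r\le c'\min(N,m)\qquad\text{and}\qquad \frac Km\le\frac{c'}{\mu\ell}\sqrt{\frac N{\bar r}} .\tag{4}$$
For example, $N$ inliers of bounded rank are restored among $N^{3/2}/\mathrm{polylog}\,N$ outliers. The weight is of the order of the usual one in [4], up to logarithms, or smaller. The constants are not optimized, and we make no claim about the small instances tested in [1].

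**Theorem 2.** *There is $c=c(\rho)>0$ such that, under Data model 2, PCP restores the inliers whp if*
$$\frac{\mu r}{c\sqrt{Nm}}\ \le\ \lambda\ \le\ c\min\left\{\frac1{\sqrt{(N+m+K)\ell}},\ \frac1{K\kappa r}\sqrt{\frac m{\mu\ell}}\right\}.\tag{5}$$

For bounded $r$, $\mu$ and $\kappa$, this allows a ratio of order $\sqrt{N/\ell}$.

**Remark 2.** The program in [1, eq. (4)] adds a third component, penalized by $\gamma$ times the sum of its column norms. If $\gamma\ge\lambda\sqrt N$, that component can be merged into the sparse one at no cost. Both theorems then hold for that program as well.

*Insight.* The outliers act on the inliers through a dual matrix $G\in\mathbb R^{N\times K}$ with entries at most $\lambda$. Hence $\|G\|_F^2\le\lambda^2NK$, however large $C$ is. A random direction independent of $G$ would receive only a $1/N$ share of this energy. The difficulty is that $G$ depends on $L$. We show that convexity prevents this dependence from increasing the order of the share, simultaneously for all directions of the inlier subspace.

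## III. Proposed Decomposition Method

The method of [1] detects the outliers and then decomposes. Theorems 1 and 2 let us reverse this order.

The *leverage* of a column $a$ of a matrix $A$ is $\min\{\|w\|^2:Aw=a\}$. The leverages are the diagonal entries of the projector onto the row space of $A$, so they sum to $\operatorname{rank}A$.

> **Algorithm 1: Decompose, then prune**
>
> **Input:** $D$ and $\lambda$.
>
> **1. Decomposition.** Compute a minimizer $\hat L$ of (2).
>
> **2. Screening.** Let $\mathcal J$ index the columns in which $\hat L$ and $D$ agree on at least $N/3$ entries.
>
> **3. Pruning.** While some column of $\hat L_{\mathcal J}$ has leverage at least $1/6$ in $\hat L_{\mathcal J}$, remove it from $\mathcal J$.
>
> **Output:** The inlier set $\mathcal J$, the low rank part $\hat L_{\mathcal J}$ and the sparse part $(D-\hat L)_{\mathcal J}$.

**Theorem 3.** *Under the hypotheses of Theorem 1, for Lebesgue-almost every $C$, Algorithm 1 returns the inlier set, $L$ and $S$ exactly whp. The same holds under the hypotheses of Theorem 2 if the directions of the outliers have a joint density.*

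No quantitative separation is required. In the first statement, the outliers may be arbitrarily close to one another or to a low-dimensional subspace.

## IV. Phase Transition

We locate the transition analytically and report no simulations. Let $L^\circ$ denote $L$ with its second row set to zero.

**Theorem 4.** *There is an absolute constant $A_0$ with the following property. For all $N\ge3$, $K\ge A_0N$ and $\beta>0$, there is a matrix $C\in\mathbb R^{N\times K}$ such that the following holds. Let $L,S\in\mathbb R^{N\times m}$ be any matrices with $l_1\ne0$, $s_2\neq0$, $\|L\|_*+\|S\|_*\le\beta$ and*
$$K\ge A_0\,m\sqrt N\,\frac{\|L\|_F}{\|L^\circ\|_*}.\tag{6}$$
*Then for no $\lambda>0$ does (2) have a minimizer of the form $[L,X]$.*

To compare this with Theorem 1, assume the first condition in (4). Take $Q=V^T$, let $S$ be the indicator of $\Omega$, and set $\beta=2r+Nm$. Whp the singular values of $\Gamma$, with or without its second row, lie in $[1/2,2]$. Then $\|L\|_F/\|L^\circ\|_*\le4/\sqrt r$. So once
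$$K\ge4A_0\max\{N,\ m\sqrt{N/r}\},$$
one fixed $C$ defeats all weights at once, with probability $1-(1-\rho)^m-O((Nm)^{-5})$.

Thus, for fixed $\rho\in(0,1/2)$, $\mu\lesssim\ell$ and $m\ge\sqrt{Nr}$, **the largest outlier ratio that PCP tolerates under Data model 1 is $\sqrt{N/r}$, up to logarithmic factors.** For smaller $m$, the range of $K$ between $m\sqrt{N/r}$ and $N$ remains open. Theorem 4 concerns PCP and does not limit other algorithms.

**Remark 3.** The outliers in Theorem 4 all vanish in their first coordinate. PCP fits each of them with a small vector from the inlier subspace, and pays for that fit in the first coordinate. When $\lambda K\gg\sqrt m$, it is cheaper to erase the whole first row, including its inlier entries.

## V. Appendix

We first give a criterion for arbitrary fixed $L$ and $C$. As in [1] and [7], it uses an oracle problem, which here is told the inliers. For $B\in\mathbb R^{N\times r}$, define
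$$f(B)=\min_X\ \|[B,X]\|_*+\lambda\|C-X\|_1=\max_{\substack{ZZ^T+GG^T\preceq I\\ \|G\|_\infty\le\lambda}}\langle Z,B\rangle+\langle G,C\rangle .\tag{7}$$
The equality follows from the minimax theorem, after writing each norm as a maximum over its dual ball. We call a maximizer $(Z,G)$ an *oracle pair* for $B$. The *canonical* pair is the unique one of least Frobenius norm. It is a measurable function of $B$.

If $\|Y\|\le1$ and $\langle Y,M\rangle=\|M\|_*$, then every singular pair $(u,v)$ in a compact SVD of $M$ has $u^TYv=1$. Therefore
$$Yv=u,\qquad Y^Tu=v.\tag{8}$$
By complementary slackness, this applies to $Y=[Z,G]$ and $M=[B,X]$ at the optimum of (7). It gives
$$(ZZ^T+GG^T)B=B.\tag{9}$$
If $(Z,G)$ and $(Z',G')$ are oracle pairs for $B$ and $B'$, adding their optimality inequalities gives
$$\langle Z-Z',B-B'\rangle\ge0.\tag{10}$$

In the same way, the dual of (2) maximizes $\langle Y,D\rangle$ subject to $\|Y\|\le1$ and $\|Y\|_\infty\le\lambda$. An optimal $Y$ and a minimizer $M=\hat L$ satisfy (8), and $Y=\lambda\operatorname{sgn}(D-\hat L)$ on the support of $D-\hat L$.

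**Theorem 5.** *Fix $C$ and $L=BV^T$ with $V^TV=I$. Let $(Z,G)$ be an oracle pair for $B$, and put*
$$\theta=\max_i\|z_i\|^2+\max_j\|v_j\|^2+\lambda^2K.$$
*There is $c_1=c_1(\rho)>0$ such that PCP restores the inliers whp if*
$$\|ZV^T\|_\infty\le c_1\lambda,\qquad \theta\ell\le c_1,\qquad\lambda^2(N+m)\le c_1.\tag{11}$$

The conditions have the following roles.

1. *No inlier entry is pulled too hard.* The matrix $ZV^T$ replaces the matrix $UV^T$ of the outlier-free theory.
2. *The directions favored by the outliers are incoherent.* The bound on the entries of $G$ provides this, with no assumption on $C$.
3. *The corruption is not absorbed into the low rank part.* This is the usual upper bound on $\lambda$.

We use four standard facts [16]–[18]. In them, the $\varepsilon_i$ are independent random signs.

- **(F1)** Let $\gamma\sim\mathcal N(0,I_N/N)$, $0\preceq T\preceq I$ and $t\ge1$. Except with probability $3e^{-t}$, we have $\gamma^TT\gamma\le(2\operatorname{tr}T+3t)/N$ and $(\|\gamma\|-1)^2\le6t/N$.
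- **(F2)** For Euclidean vectors $a_i$ and $p\ge2$, the $L^p$ norm of $\|\sum_i\varepsilon_ia_i\|$ is at most $(p\sum_i\|a_i\|^2)^{1/2}$.
- **(F3)** Let an $n\times k$ matrix, $n\ge k$, have independent sign or standard normal entries. Except with probability $2e^{-t^2}$, its singular values are within $O(\sqrt k+t)$ of $\sqrt n$.
- **(F4)** In the $L^p$ norm of the supremum of the absolute value, each of the following replacements costs at most a factor 2. *Symmetrization* replaces $\sum_i(\xi_i-\mathbb E\xi_i)$ by $\sum_i\varepsilon_i\xi_i$, for independent processes $\xi_i$. *Contraction* replaces $\sum_i\varepsilon_i\phi_i(h_i)$ by $\sum_i\varepsilon_ih_i$, for 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$.

### A. Proof of Theorem 1

The first lemma turns a spectral bound into a bound on every row of $Z$.

**Lemma 6.** *Let $(Z,G)$ be feasible in (7), let $F\in\mathbb R^{N\times r}$, and set*
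$$q(y;Z)=\|y\|^2+\|Fy\|^2-2\langle Fy,Zy\rangle .$$
*Then*
$$q(y;Z)\ge\|Fy-Zy\|^2,\qquad q(y;Z)\ge\|y-Z^TFy\|^2+\|G^TFy\|^2.\tag{12}$$
*Suppose also that $(Z,G)$ is an oracle pair for $F\Lambda$ with $\Lambda$ invertible, and that $q(y;Z)\le\eta^2\le1/4$ for all unit vectors $y$. Then $\|z_i\|\le2(\|F^Te_i\|+\eta\lambda\sqrt K)$ for every $i$.*

*Proof.* The first inequality follows from $\|Zy\|\le\|y\|$. The second follows from $\|Z^TFy\|^2+\|G^TFy\|^2\le\|Fy\|^2$. Under the further hypotheses, $\|I-Z^TF\|\le1/2$ and $\|G^TF\|\le\eta$. By (9),
$$Z=(F-GG^TF)(Z^TF)^{-1}.$$
Each row of $G$ has norm at most $\lambda\sqrt K$, which gives the claim. ∎

The next lemma is the main step. It lowers the rank of $\Lambda$ one unit at a time, along a path adapted to the direction being tested.

**Lemma 7.** *Let $\Lambda\succ0$ be fixed, and let $(Z,G)$ be the canonical pair for $\Gamma\Lambda$. Take $F=\Gamma$ and $\tau=\lambda^2K+\bar r/N$. Then whp $q(y;Z)\lesssim\tau$ for all unit vectors $y$.*

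*Proof.* Fix a unit vector $y$.

*Step 1: a deterministic chain.* Set $\Lambda_r=\Lambda$, $y_r=y$ and $\mathcal E_r=\mathbb R^r$. Suppose that $\Lambda_k\succeq0$ has a $k$-dimensional range $\mathcal E_k$ containing $y_k\neq0$. With $\Lambda_k^+$ the pseudoinverse, define
$$\Lambda_{k-1}=\Lambda_k-\frac{y_ky_k^T}{y_k^T\Lambda_k^+y_k},\qquad x_k=\frac{\Lambda_k^+y_k}{\|\Lambda_k^+y_k\|}.$$
Then $\Lambda_{k-1}\succeq0$, and its range is $\mathcal E_{k-1}=\mathcal E_k\cap x_k^\perp$. Write $y_k=\alpha_kx_k+y_{k-1}$ with $y_{k-1}\in\mathcal E_{k-1}$. Stop at the first index $k_0$ with $y_{k_0}=0$. The $x_k$ are orthonormal, so $\sum_k\alpha_k^2=1$.

Let $\mathcal F_k$ be the $\sigma$-field generated by the restriction of $\Gamma$ to $\mathcal E_k$. The vector $\gamma_k=\Gamma x_k$ is $\mathcal N(0,I/N)$ and independent of $\mathcal F_{k-1}$. The canonical pair $(Z_k,G_k)$ for $\Gamma\Lambda_k$ is $\mathcal F_k$-measurable. Moreover, $Z_k$ vanishes on $\mathcal E_k^\perp$, because composing it with the projector onto $\mathcal E_k$ preserves feasibility and the objective. Put $q_k=q(y_k;Z_k)$, so that $q_{k_0}=0$ and $q_r=q(y;Z)$.

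*Step 2: one link of the chain.* Let $T=Z_{k-1}Z_{k-1}^T+G_{k-1}G_{k-1}^T$. Then $0\preceq T\preceq I$ and $\operatorname{tr}T\le r+\lambda^2NK\le\tau N$. Set
$$z=(I-T)\gamma_k/\|\gamma_k\|,\qquad Z'=Z_{k-1}+zx_k^T.$$
The pair $(Z',G_{k-1})$ is feasible, since $Z_{k-1}x_k=0$ and $zz^T\preceq(I-T)^2\preceq I-T$. It is an oracle pair for $\Gamma\Lambda_{k-1}$, since $\Lambda_{k-1}x_k=0$.

The difference $\Lambda_k-\Lambda_{k-1}$ is a positive multiple of $y_ky_k^T$. So (10) gives $\langle\Gamma y_k,(Z_k-Z')y_k\rangle\ge0$, that is, $q_k\le q(y_k;Z')$. By (9), $T$ fixes $\Gamma y_{k-1}$, which is therefore orthogonal to $z$. Expanding $q(y_k;Z')$ now yields
$$q_k\le q_{k-1}+2\alpha_k\langle\gamma_k,w_k\rangle+\alpha_k^2\zeta_k,\tag{13}$$
where
$$w_k=(\Gamma-Z_{k-1})y_{k-1},\qquad \zeta_k=(\|\gamma_k\|-1)^2+\frac{2\gamma_k^TT\gamma_k}{\|\gamma_k\|}.$$
The vector $w_k$ is $\mathcal F_{k-1}$-measurable, and $\|w_k\|^2\le q_{k-1}$ by (12).

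*Step 3: concentration.* Treating $\|\gamma_k\|\ge1/2$ and $\|\gamma_k\|<1/2$ separately shows that
$$\zeta_k\le5(\|\gamma_k\|-1)^2+4\gamma_k^TT\gamma_k.$$
Put $t=10\tau N$ and $h=428\tau$. By (F1), all $\zeta_k$ are at most $h$, except with probability $3re^{-t}$. The martingale
$$W_k=\sum_{k_0<j\le k}2\alpha_j\langle\gamma_j,w_j\rangle\,\mathbf 1\{q_{j-1}\le2h\}$$
has conditionally Gaussian increments, with total conditional variance at most $8h/N$. The exponential maximal inequality gives
$$\mathbb P(\max_kW_k>h)\le e^{-hN/16}\le e^{-t}.$$
Outside these events, induction with (13) gives $q_k\le W_k+h\le2h$ for every $k$. Hence $\mathbb P(q(y;Z)>2h)\le(3r+1)e^{-t}$.

Finally, $q(\cdot\,;Z)$ is a positive semidefinite quadratic form. Its maximum on the sphere is at most twice its maximum on a $1/4$-net, which can be taken of size at most $9^r$. Since $t\ge10(r+\ell)$, a union bound completes the proof. ∎

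We now prove Theorem 1. Absorbing the left singular vectors of $Q$ into $\Gamma$, write $L=\Gamma\Lambda V^T$ with $\Lambda$ positive and diagonal. Let $(Z,G)$ be the canonical pair for $\Gamma\Lambda$. Condition (3) implies
$$\mu\ell\bar r\le c^4\min(N,m),\qquad\lambda^2K\ell\le c^2,\tag{14}$$
so $\tau$ is small. Whp all rows of $\Gamma$ have norm $\lesssim\sqrt{\bar r/N}$. Lemmas 6 and 7 then give
$$\max_i\|z_i\|\lesssim\sqrt{\bar r/N}+\lambda\sqrt{K\tau}\lesssim\sqrt{\bar r/N}+\lambda^2K .$$

For a diagonal sign matrix $\Delta$, replacing $\Gamma$ by $\Gamma\Delta$ replaces $Z$ by $Z\Delta$. Thus the law of $Z$ is unchanged when its columns receive independent random signs. By (F2) with $p=10\ell$, whp $|\langle z_i,v_j\rangle|\lesssim\sqrt{\mu\ell/m}\,\|z_i\|$ for all $i,j$. By (3),
$$\|ZV^T\|_\infty\lesssim\sqrt{\frac{\mu\ell\bar r}{Nm}}+\lambda^2K\sqrt{\frac{\mu\ell}m}\le2c\lambda .$$
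Also $\|v_j\|^2\le\mu r/m$, so (14) gives $\theta\ell\lesssim c^2$. For small $c$, all of (11) holds. We apply Theorem 5 conditionally on $\Gamma$. ∎

### B. Proof of Theorem 2

We may write $C=\Delta C_0$, where $\Delta$ is an independent diagonal matrix of random signs, and condition on $C_0$. Let $G_0$ maximize $\langle G,C_0\rangle$ subject to $\|G\|\le1$ and $\|G\|_\infty\le\lambda$. Put
$$G'=\Delta G_0,\qquad Z'=(I-G'G'^T)U.$$
Since $Z'Z'^T\preceq I-G'G'^T$, this is an oracle pair for $B=0$. The rows of $G_0$ have squared norm at most $\lambda^2K$. So by (F2), whp $\|G'^Tu^k\|^2\lesssim\ell\lambda^2K$ for all $k$.

Let $(Z,G)$ be an oracle pair for $U\Lambda$, and take $F=U$ in Lemma 6. By (10),
$$\sum_k\Lambda_{kk}\,q(e_k;Z)\le\sum_k\Lambda_{kk}\,q(e_k;Z')=2\sum_k\Lambda_{kk}\|G'^Tu^k\|^2.$$
A positive semidefinite form is bounded on the sphere by its trace. Hence we may take $\eta^2\lesssim\kappa r\ell\lambda^2K$. Multiplying the two upper bounds in (5) shows that $\eta^2\lesssim c^2$. Lemma 6 and (5) now give
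$$\|ZV^T\|_\infty\lesssim\Big(\sqrt{\mu r/N}+\lambda^2K\sqrt{\kappa r\ell}\Big)\sqrt{\mu r/m}\le2c\lambda,$$
$$\theta\ell\lesssim\frac{\mu r\ell}{\min(N,m)}+\lambda^2K\ell\lesssim c^2.$$
We apply Theorem 5 conditionally on $C$. ∎

### C. Proof of Theorem 3

Whp $\hat L=[L,X]$. By Hoeffding's inequality, whp each inlier has at most $2N/3$ corrupted entries, so all inliers pass Step 2. In any matrix containing all columns of $L$, inlier $j$ has leverage at most $\|v_j\|^2\le\mu r/m<1/6$. Thus no inlier is ever removed, and the inlier leverages sum to at most $r$.

By (8), an optimal dual matrix $Y$ has at least $\operatorname{rank}\hat L$ unit singular values. Hence
$$\operatorname{rank}\hat L\le\|Y\|_F^2\le\lambda^2N(m+K)\le N/6.$$

Suppose that $b\ge1$ outliers survive Step 3. Let $X'$ be their columns in $\hat L$, and write $\operatorname{rank}[L,X']=r+d$. Their leverages sum to at least $d$, and each is below $1/6$. So $d<b/6$.

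We exclude this by the dimension count used for matrix rigidity [19]. Given a basis $U$ for the column space of $L$, we can write $X'=UA_1+A_2A_3$, where $A_2$ has $d$ columns. The number of parameters is
$$(r+d)b+Nd<Nb/3.$$
However, $X'$ agrees with $C$ on at least $Nb/3$ entries. These entries of $C$ lie in the image of a polynomial map from a space of smaller dimension, which is a null set.

There are finitely many choices of columns, entries and $d$. So for each $L$, the matrices $C$ admitting such an $X'$ form a null set, and this set is invariant under rescaling columns. This proves the statement for Data model 2. Fubini's theorem, applied to $(\Gamma,C)$, gives the statement for Data model 1. ∎

### D. Proof of Theorem 4

*Construction.* Let $K_1=\lfloor K/20\rfloor$ and $K_2=K-K_1$. For large $A_0$, there is $J\in\{\pm1\}^{(N-2)\times K_1}$ with
$$\|J\|\le2\sqrt{K_1},\qquad\|J^Tw\|_1\ge\tfrac12K_1\|w\|\quad\text{for all }w.\tag{15}$$
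Indeed, a random $J$ satisfies the first bound with probability at least $0.9$, by (F3). For unit $w$, the mean of $\|J^Tw\|_1/K_1$ is at least $1/\sqrt3$, by comparing second and fourth moments. By (F4), the expected maximal deviation from this mean is at most $4\sqrt{N/K_1}$. So Markov's inequality gives the second bound with probability at least $0.9$.

Let $\bar J$ be $J$ with two zero rows placed on top, and set
$$C=[\,M_1\bar J,\ M_2\,e_2\mathbf 1_{K_2}^T\,],\qquad M_1=5K\beta.$$
Choose $M_2$ so large that
$$\epsilon:=\frac{\beta+M_1\|J\|_*}{M_2\sqrt{K_2}}<\frac1{4K}.$$
Suppose that $\hat L=[L,X]$ minimizes (2) for some $\lambda$, and let $Y$ be dual optimal.

*Case 1: $\lambda^2(K_2+\frac12)\ge1$.* Let $g$ consist of the last $K_2$ entries of the second row of $Y$. Put $\omega=\min(1,\lambda\sqrt{K_2})$. The matrix equal to $\omega/\sqrt{K_2}$ on those entries and zero elsewhere is dual feasible. Therefore
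$$M_2\sqrt{K_2}\,\omega\le\langle Y,D\rangle\le M_2\sqrt{K_2}\,(\|g\|+\epsilon),$$
and so $\|g\|^2\ge\omega^2-2\epsilon$. Since $s_2\neq0$, the second row of $Y$ also has an inlier entry of modulus $\lambda$. That row has norm at most 1, so
$$1\ge\lambda^2+\omega^2-2\epsilon\ge1+\lambda^2/2-2\epsilon.$$
This gives $\lambda^2\le4\epsilon<1/K$, contrary to the assumption of this case.

*Case 2: $\lambda^2(K_2+\frac12)<1$.* Let $R=\operatorname{sgn}C$. Its two blocks have orthogonal column spaces, and $\lambda\|J\|\le1/2$. Hence
$$\lambda\|R\|\le\max\{\tfrac12,\lambda\sqrt{K_2}\}\le1-\tfrac1{4K}.$$
Put $\Psi=\|[L,X]\|_*-\lambda\langle R,X\rangle$. We compare $\hat L$ with $[L,0]$ and with $0$, using $\|C-X\|_1\ge\|C\|_1-\langle R,X\rangle$. This gives
$$\Psi\le\min\{\beta,\lambda\|L\|_1\}.$$

Since $\Psi\ge\|X\|_*/(4K)$, we get $\|X\|_\infty<M_1$. Thus $Y=\lambda J$ on the block occupied by $J$.

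Next, let $O$ be the partial isometry in the polar decomposition of $L^\circ$. Its second row is zero, so $\|[O/2,\lambda R]\|\le1$. It follows that $\Psi\ge\|L^\circ\|_*/2$. With $\|L\|_1\le\sqrt{Nm}\|L\|_F$ and (6), we obtain
$$\lambda K\ge A_0\sqrt m/2.\tag{16}$$
Condition (6) also implies $K\ge A_0m$. So $\lambda\sqrt m\le\sqrt{m/K_2}\le1/24$ for large $A_0$.

Now consider the first row, where $C$ vanishes. Setting this row of $\hat L$ to zero cannot increase the nuclear norm. Optimality therefore forces $\|s_1\|_1+\|x_1\|_1\le\|l_1+s_1\|_1$, and so
$$\|x_1\|_1\le\|l_1\|_1\le\sqrt m\,\|l_1\|.\tag{17}$$

Let $\Sigma=(\hat L\hat L^T)^{1/2}$ and $w=\Sigma e_1$. By (8), $\hat L=\Sigma Y$ and $\Sigma=Y\hat L^T$. Hence the first row of $\hat L$ is $Y^Tw$, and
$$\|w\|\ge\|l_1\|,\qquad\|w\|_\infty\le\lambda(\|l_1\|_1+\|x_1\|_1)\le\|l_1\|/12 .$$
Let $w'$ be $w$ without its first two coordinates. Restricting $Y^Tw$ to the columns of $J$ and using (15), we find
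$$\|x_1\|_1\ge\lambda\|J^Tw'\|_1-2\lambda K_1\|w\|_\infty\ge\lambda K_1\big(\tfrac12\|w\|-3\|w\|_\infty\big)\ge\tfrac14\lambda K_1\|l_1\|.$$
With (17) and $l_1\ne0$, this gives $\lambda K_1\le4\sqrt m$. That contradicts (16) for large $A_0$. ∎

### E. Proof of Theorem 5

Let $T=ZZ^T+GG^T$, and let $P$ project onto the eigenvectors of $T$ with eigenvalue above $3/4$. Define an orthogonal projection on $N\times m$ matrices by
$$\Pi H=(I-P)H(I-VV^T).$$
Since $P\preceq\frac43T$, we have
$$\|e_ie_j^T-\Pi(e_ie_j^T)\|_F^2\le P_{ii}+\|v_j\|^2\le2\theta.\tag{18}$$

*Step 1: the random support.* We claim that whp
$$\|H_\Omega\|_1\le(\rho+a)\|H\|_1+b\|\Pi H\|_*\quad\text{for all }H,\tag{19}$$
where $a=A_1\sqrt{\theta\ell}$, $b=A_1\sqrt{N+m}$, and $A_1$ is an absolute constant. The argument adapts one from $\ell_1$ subspace embeddings [20], [21]. A related inequality on the tangent space of $L$ appears in [22].

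Let $\mathcal B=\{H:a\|H\|_1+b\|\Pi H\|_*\le1\}$ and
$$\xi=\sup_{H\in\mathcal B}\big|\,\|H_\Omega\|_1-\rho\|H\|_1\big|.$$
Let $\Xi$ be a matrix of independent signs, and take $p=10\ell$. For $H\in\mathcal B$,
$$|\langle\Xi,H\rangle|\le|\langle\Xi-\Pi\Xi,H\rangle|+|\langle\Xi,\Pi H\rangle|\le\frac{\|\Xi-\Pi\Xi\|_\infty}a+\frac{\|\Xi\|}b.$$
By (18), (F2) and (F3), the right side has $L^p$ norm $O(1/A_1)$. By (F4), the $L^p$ norm of $\xi$ is at most four times as large, and so at most $1/e$ for large $A_1$. Hence $\mathbb P(\xi>1)\le e^{-p}$, and (19) follows by homogeneity.

*Step 2: comparing objectives.* Consider any candidate $[L+H,X]$. Let $E$ be one half of the partial isometry in the polar decomposition of $\Pi H$. Then
$$EV=0,\qquad EE^T\preceq\tfrac14(I-P),\qquad\langle E,H\rangle=\tfrac12\|\Pi H\|_*.$$
The matrix $[ZV^T+E,\,G]$ has norm at most 1, because its product with its transpose is $T+EE^T\preceq I$. We pair it with $[L+H,X]$, and pair $G$ with $C-X$. This gives
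$$\|[L+H,X]\|_*+\lambda\|C-X\|_1\ge f(B)+\langle ZV^T,H\rangle+\tfrac12\|\Pi H\|_* .$$
For every $S$ supported on $\Omega$, we also have
$$\|S-H\|_1\ge\|S\|_1+\|H\|_1-2\|H_\Omega\|_1.$$

The best objective value with $H=0$ is $f(B)+\lambda\|S\|_1$. By (11) and (19), the candidate exceeds this value by at least
$$\lambda(1-2\rho-2a-c_1)\|H\|_1+\big(\tfrac12-2\lambda b\big)\|\Pi H\|_* .$$
Both coefficients are positive when $c_1$ is small. Every minimizer therefore has $H=0$. ∎

## References

[1] M. Rahmani and G. K. Atia, "Low rank matrix recovery with simultaneous presence of outliers and sparse corruption," arXiv:1702.01847, 2017.

[2] M. Hubert, J. Raymaekers and P. J. Rousseeuw, "Cellwise outliers," arXiv:2604.14182, 2026.

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, 2011.

[4] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

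[5] A. Ganesh, J. Wright, X. Li, E. J. Candès and Y. Ma, "Dense error correction for low-rank matrices via principal component pursuit," arXiv:1001.2362, 2010.

[6] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, 2013.

[7] H. Xu, C. Caramanis and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inf. Theory*, 2012.

[8] H. Zhang, Z. Lin, C. Zhang and E. Y. Chang, "Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds," *AAAI*, 2015.

[9] Y. Chen, H. Xu, C. Caramanis and S. Sanghavi, "Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs," *IEEE Trans. Inf. Theory*, 2016.

[10] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[11] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

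[12] P. Raghavendra and M. Yau, "List decodable subspace recovery," arXiv:2002.03004, 2020.

[13] A. Bakshi and P. K. Kothari, "List-decodable subspace recovery: Dimension independent error in polynomial time," arXiv:2002.05139, 2020.

[14] N. Ailon, Y. Chen and H. Xu, "Breaking the small cluster barrier of graph clustering," *ICML*, 2013.

[15] T. T. Cai and X. Li, "Robust and computationally feasible community detection in the presence of arbitrary outlier nodes," *Ann. Statist.*, 2015.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[19] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," *MFCS*, 1977.

[20] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, 1990.

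[21] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

[22] P. Gong, L. Lai and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.
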